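# Message Bounds for Detecting User-Specified Accuracy in Distributed State Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n\ge2$ sensors has estimated a hidden state in $\mathbb R^p$, $p\ge2$, to a user-specified accuracy once the minimum eigenvalue of its total information matrix reaches a threshold. We ask how many messages the network needs in order to notice this event, within a relative tolerance $\epsilon\le1/4$. The sensors privately receive arbitrary information matrices of condition number at most $\rho$, and any two nodes can exchange messages of any length. For $\rho\ge p^2$, we show that the optimal worst-case number of messages of an error-free protocol is, up to absolute constants,
$$n\left[\log\frac1\epsilon+\frac{p\log\rho}{\log\big(p+\log\rho/\log(1/\epsilon)\big)}\right].$$
A deterministic protocol attains this bound, and the exponent in the condition $\rho\ge p^2$ cannot be lowered. If $\rho\ge16np^2$ and $\epsilon\le n^{-2}$, allowing a constant probability of error saves at most a factor $O(\log n)$. If the information matrices are unrestricted, no finite worst-case bound exists, even for two sensors in the plane.

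## I. Introduction

In this paper, we study the communication that a sensor network needs in order to learn that an estimation task is finished. We require that the network notices without delay, although every sensor sees only its own share of the information.

The question comes from the distributed active estimation method of Freundlich, Lee, and Zavlanos [1]. There, robots collect measurements until the information matrix $S_i$ of every hidden state satisfies the Linear Matrix Inequality (LMI) $S_i\succeq\tau_iI$. A state that satisfies its LMI no longer influences the controller. The sensors are eccentric: they are $\rho$ times more informative across the line of sight than along it. The robots keep track of the LMIs by running a consensus filter after every set of measurements, so their communication grows with the length of the mission. We ask how much communication is needed for the stopping decision alone.

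For scalar states, this is the threshold monitoring problem of Cormode, Muthukrishnan, and Yi [2]. They give a deterministic protocol with $O(n\log(1/\epsilon))$ messages and a deterministic lower bound of $\Omega(n\log(1/(\epsilon n)))$. For matrices, one can instead track the entire sum. Ghashami, Phillips, and Li [3] do so with additive error $\epsilon\operatorname{Tr}S$, using $O(n/\epsilon)$ vector-valued messages each time the trace doubles. Recent work [4] reduces the local computation of their method. In distributed linear bandits, synchronization is commonly triggered by the growth of a determinant [5]. Used as stopping rules, such approximations of the entire matrix give bounds that are polynomial in $1/\epsilon$.

Geometric monitoring [6]–[8] replaces a global condition by local ones, and local filters have been used to monitor principal components [9]. Yılmaz, Moustakides, and Wang [10] use level-triggered sampling to stop a decentralized estimator at a target accuracy. To our knowledge, these works do not give matching worst-case bounds for an eigenvalue threshold. In a centralized setting, Adil and Saranurak [11] maintain an approximate top eigenvector of a decreasing positive semidefinite matrix with $\operatorname{polylog}(p/\epsilon)/\epsilon^2$ randomized recomputations. Like them, we keep a witness until it fails.

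**Contributions:** We determine the message complexity of error-free detection, up to absolute constants, simultaneously in $n$, $p$, $\rho$, and $\epsilon\le 1/4$, provided that $\rho\ge p^2$. The dependence on $1/\epsilon$ is logarithmic, and as $\epsilon\to0$ the dimension and the eccentricity contribute only an additive term. We also obtain a tight bound when the total information is bounded instead of the eccentricity, provided that the tolerance is small enough. In that case, the dimension multiplies the cost.

The upper bounds rest on an inequality for indefinite matrices. It shows that the pseudoinverse of the violated part of the LMI is a witness that rarely needs to be replaced. The lower bounds use pairs of nearly parallel measurements that finish the task together, while either one alone makes little progress.

Section II formulates the problem and Section III develops the protocol. Section IV states the results, which are proved in Section V. Section VI discusses the planar sensor of [1], and Section VII concludes.

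## II. Problem Formulation

Consider $m$ hidden states in $\mathbb R^p$ and $n$ sensors, where $n,p\ge2$. At each time $t=1,2,\dots$, sensor $s$ privately obtains an information matrix $Q_{i,s}(t)\succeq0$ for state $i$. This matrix is zero if the state is not observed. The total information is
$$S_i(t)=S_i(t-1)+\sum_{s=1}^nQ_{i,s}(t),\qquad S_i(0)=0.$$

An additional node, the *monitor*, takes no measurements. Between measurement times, the nodes communicate in finitely many synchronous steps. A message has one sender, one receiver, and any length. Every pair of nodes is linked. The nodes share a clock, so silence may carry information.

Fix thresholds $\tau_i>0$ and a tolerance $0<\epsilon\le1/4$. A protocol is *correct* on an input if, for every $i$, the monitor

1. does not announce state $i$ while $\lambda_{\min}(S_i(t))<(1-\epsilon)\tau_i$, and
2. has announced it before time $t+1$ if $\lambda_{\min}(S_i(t))\ge\tau_i$.

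Replacing $\tau_i$ by $\tau_i/(1-\epsilon)$ makes every announcement a guarantee that the original LMI holds.

Protocols may use shared or private randomness. A protocol is *error-free* if it is correct with probability one on every admissible input. It is *bounded-error* if this probability is at least $2/3$. Its *cost* is the supremum, over admissible inputs, of the expected number of messages.

When discussing one state, we divide its matrices by $\tau_i$, drop the index $i$, and define the *residual* $R=I-S$. We order eigenvalues as $\lambda_1\ge\dots\ge\lambda_p$. An announcement is then forbidden while $\lambda_1(R)>\epsilon$ and required once $R\preceq0$.

We write $W=W_+-W_-$ for the positive and negative parts of a symmetric matrix, $\dagger$ for the pseudoinverse, $\|\cdot\|$ for the spectral norm, and $\langle X,Y\rangle=\operatorname{Tr}XY$. The symbol $\log$ denotes the logarithm to base two. All implied constants are absolute.

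## III. Detection by Linear Witnesses

The protocol treats the states separately. It proceeds in *phases*, which are grouped into *stages*. The monitor knows $R$ exactly at the start of every phase.

### A. Monitoring One Witness

A *witness* for $R$ is a matrix $X\succeq0$ with $\langle X,R\rangle\ge1$. A phase applies the scalar counting technique of [2] (see also [8]) to a witness.

The monitor first sends $X$ to every sensor. Let $\Delta_s$ be the information collected by sensor $s$ since the phase began. The sensor reports the counter $c_s=\lfloor2n\langle X,\Delta_s\rangle\rfloor$ whenever it changes. As soon as $\sum_sc_s\ge n$, the monitor polls the sensors, computes $\Delta=\sum_s\Delta_s$, and ends the phase.

### B. Choosing the Witnesses

A stage maintains a matrix $W\preceq R$ whose eigenvalues are kept away from zero.

> **Algorithm 1:** One stage, with parameters $\delta$ and $\sigma$
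>
> **Require:** $\lambda_1(R)>\delta$ and $0<\sigma\le\delta/(4p)$.
> 1. Set $W\leftarrow R$.
> 2. Replace every eigenvalue of $W$ in $(-\sigma,\sigma)$ by $-\sigma$, keeping the eigenvectors.
> 3. Let $k$ be the number of positive eigenvalues of $W$. Run a phase with $X=W_+^\dagger/k$.
> 4. Set $W\leftarrow W-\Delta$ and $R\leftarrow R-\Delta$.
> 5. If $\lambda_1(R)>\delta$, go to line 2. Otherwise, end the stage.

We use two schedules:

- The *single-stage schedule* runs Algorithm 1 once, with $\delta=\epsilon$ and $\sigma=\epsilon/(4p)$.
- The *multistage schedule* runs it repeatedly, as long as $r=\lambda_1(R)>\epsilon$, with $\delta=r/\rho$ and $\sigma=r/(8p\rho^2)$.

The monitor announces the state when the schedule ends. No message contains more than one symmetric $p\times p$ matrix.

## IV. Main Results

### A. Assumptions

We consider two alternative classes of admissible inputs.

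**Assumption IV.1 (Bounded Eccentricity).** Every $Q_{i,s}(t)$ lies in the convex cone
$$\mathcal K_\rho=\{Q\succeq0:\ \|Q\|\le\rho\,\lambda_{\min}(Q)\}.$$

**Assumption IV.2 (Bounded Information).** We have $\|S_i(t)\|\le L\tau_i$ whenever $\lambda_{\min}(S_i(t))<\tau_i$.

Define
$$\ell=\log\frac1\epsilon,\qquad \Lambda=\log\rho,\qquad y=p+\frac\Lambda\ell,\qquad F=\ell+\frac{p\Lambda}{\log y}.$$

### B. Main Results

**Theorem IV.3 (Cost Under Bounded Eccentricity).** Let Assumption IV.1 hold with $\rho\ge p^2$. Then a deterministic protocol has cost $O(mnF)$, and every error-free protocol has cost $\Omega(mnF)$.

For $\epsilon\le1/\rho$, the cost per sensor and state is therefore of order $\log(1/\epsilon)+p\log\rho/\log p$. The next result shows that this additive form depends on the eccentricity bound.

**Theorem IV.4 (Cost Under Bounded Information).** Let Assumption IV.2 hold with $L\ge2$, $\epsilon\le1/16$, and $L/\epsilon\ge2p^4$. Then the optimal cost of an error-free protocol is
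$$\Theta\left(\frac{mn\,p\log(L/\epsilon)}{\log\big(p+(\log L)/\ell\big)}\right),$$
and a deterministic protocol attains this order.

**Theorem IV.5 (Protocols That May Err).** Let Assumption IV.1 hold with $\rho\ge16np^2$. Then every bounded-error protocol has cost $\Omega(mnp\Lambda/\log(ny))$. If also $\epsilon\le n^{-2}$, its cost is $\Omega(mnF/\log n)$.

Letting $\rho\to\infty$ shows that no bounded-error protocol has finite cost on unrestricted inputs, even for $n=p=2$ and $\epsilon=1/4$.

**Proposition IV.6 (Low Eccentricity).** Under Assumption IV.1 with any $\rho\ge1$, a deterministic protocol has cost $O(mn\ell\sqrt\rho\log p)$.

Fix $\epsilon$ and $0<\gamma<2$, and let $\rho=p^\gamma$. Then $F$ has order $p$, while Proposition IV.6 gives cost $o(mnp)$. The exponent $2$ in Theorem IV.3 therefore cannot be lowered.

## V. Analysis of the Message Complexity

### A. Preliminary Results

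**Lemma V.1 (Matrix Inequalities [12]).** Let $A$ and $B$ be symmetric.

- (Weyl) If $A\preceq B$, then $\lambda_j(A)\le\lambda_j(B)\le\lambda_j(A)+\|B-A\|$.
- (Cauchy) If $U$ has orthonormal columns, then $\lambda_j(U^\top AU)\le\lambda_j(A)$.
- (Golden–Thompson) $\operatorname{Tr}e^{A+B}\le\operatorname{Tr}e^Ae^B$.

**Lemma V.2 (Cost of a Phase).** A phase uses at most $5n$ messages. While it continues, the residual is not negative semidefinite. When it ends, $\langle X,\Delta\rangle\ge1/2$.

*Proof.* Sending $X$ and polling take $3n$ messages. Fewer than $n$ reports are sent before the last time step of the phase, and at most $n$ during it. Next,
$$\sum_s c_s\le 2n\langle X,\Delta\rangle<n+\sum_sc_s.$$
While the phase continues, this gives $\langle X,\Delta\rangle<1$, so $\langle X,R-\Delta\rangle>0$. When it ends, it gives $\langle X,\Delta\rangle\ge1/2$. ∎

The remaining lemmas are proved in Appendices A and B. The first says that a phase must shrink the positive eigenvalues of $W$ or enlarge the magnitudes of the negative ones.

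**Lemma V.3 (Basic Phase Relation).** Let $\Delta\succeq0$. Suppose that $W$ and $W'=W-\Delta$ are symmetric and nonsingular, and that both have exactly $k$ positive eigenvalues. Define
$$D_+=\sum_{j\le k}\ln\frac{\lambda_j(W)}{\lambda_j(W')},\qquad D_-=\sum_{j>k}\ln\frac{\lambda_j(W')}{\lambda_j(W)}.$$
Then
$$\langle W_+^\dagger,\Delta\rangle\le\min\left\{e^{D_-}D_+,\ D_++e^{D_-}-1\right\}.\tag{1}$$

We count phases up to an arbitrary finite time, and our bounds will not depend on that time. For a given stage, let $N$ be the number of phases begun. Let $R^0$ and $\bar R$ be the residuals at the start of its first and last phases, and let $a$ and $b$ be the corresponding values of $k$. Put $r=\lambda_1(R^0)$ and $\omega=\|R^0-\bar R\|$. Define
$$P=\Big(1+\ln\frac ab\Big)\ln\frac r\sigma,\qquad 
E_j=\ln\Big(1+\frac{\omega+\delta}{\max\{\sigma,-\lambda_j(R^0)\}}\Big)\quad(j>b).$$
Set $E_j=0$ for $j\le b$, and $E=\sum_jE_j$.

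**Lemma V.4 (Length of a Stage).** Line 3 always produces a witness. Moreover, $1\le b\le a$, $\lambda_a(R^0)>0$, and $\lambda_j(\bar R)\le2p\sigma$ for $j>b$. For every $g>1$,
$$N\le1+a-b+2gP+E/\ln g.\tag{2}$$
If also $b\ge4g$, then
$$N\le1+a-b+4P+E/\ln g.\tag{3}$$

By Lemmas V.2 and V.4, a phase ends as soon as $R\preceq0$, and the schedule then ends as well. Since a schedule ends only when $\lambda_1(R)\le\epsilon$, both schedules are correct.

For the lower bounds, let $h=\lfloor n/2\rfloor$, $H=\{1,\dots,h\}$, and $1\le q\le h$. A *$q$-fork* at a residual $R$ is a pair of inputs $(Q_s^+)_s$ and $(Q_s^-)_s$ for one time step, with matrices in $\mathcal K_\rho$, such that

1. $\lambda_1(R-\sum_sQ_s^\pm)>\epsilon$ for both signs, and
2. $\sum_{s\in T}Q_s^-+\sum_{s\notin T}Q_s^+\succeq R$ for every $T\subseteq H$ with $|T|=q$.

Thus neither input permits an announcement, but each of these hybrids requires one. A *$q$-tree of depth $N$* starts at $R=I$, possibly applies one preliminary admissible input, and then branches through $N$ successive $q$-forks along every path.

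**Lemma V.5 (Forks Force Messages).** Under Assumption IV.1, suppose that a $q$-tree of depth $N$ exists. Then every error-free protocol has cost at least $mN(h-q+1)/4$. If $q=1$, every bounded-error protocol has cost at least $mNh/12$.

**Lemma V.6 (Existence of Trees).** Let $\nu=n/q$.

(a) If $(q/(h+q))^N>\epsilon$, there is a $q$-tree of depth $N$.

(b) If $d$ is an integer with $2\le d\le p$ and $\rho\ge16\nu d^2$, there is a $q$-tree of depth at least $d\Lambda/(16\log(\nu y))$.

### B. Proof of the Upper Bounds in Theorems IV.3 and IV.4

By Lemma V.2, it suffices to count the phases for one state.

*One stage.* Use the single-stage schedule, and suppose that $\omega\le L$, where $L\ge2$ and $L/\epsilon\ge p$. Then
$$P=O(\ell\log^2p),\qquad E\le p\ln(1+8pL/\epsilon)=O(p\log(L/\epsilon)).$$
Put $z=p+(\log L)/\ell$ and apply (2) with $g=\sqrt z$. We have $gP=O(\ell z/\log z)$ and $\ell z\le p\log(L/\epsilon)$. Also $\log z=O(\log(L/\epsilon))$, so the term $1+a-b\le p$ is absorbed, and
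$$N=O\big(p\log(L/\epsilon)/\log z\big).\tag{4}$$
This proves the upper bound in Theorem IV.4.

Under Assumption IV.1, the matrix $R^0-\bar R$ lies in $\mathcal K_\rho$. Its minimum eigenvalue is less than $r$, since otherwise $\bar R\preceq0$. In every stage, therefore,
$$\omega\le\rho r.\tag{5}$$
If $\ell\le\Lambda$, then (4) with $L=\rho$ gives $N=O(F)$.

*Several stages.* Suppose now that $\ell>\Lambda$, so that $F$ has order $\ell+p\Lambda/\log p$. Use the multistage schedule and index its stages by $\alpha$. Since $r_{\alpha+1}\le r_\alpha/\rho$, there are at most $2\ell/\Lambda$ stages. We claim that
$$\lambda_j(R^0_{\alpha'})\le-\frac{r_\alpha}{4\rho^2}\qquad\text{if } j>b_\alpha\text{ and }\alpha'\ge\alpha+2.\tag{6}$$
Indeed, $\lambda_1(\bar R_\alpha)>r_\alpha/\rho$, whereas $r_{\alpha'}\le r_\alpha/(2\rho)$. Hence the matrix $\bar R_\alpha-R^0_{\alpha'}\in\mathcal K_\rho$ has norm at least $r_\alpha/(2\rho)$, and minimum eigenvalue at least $r_\alpha/(2\rho^2)$. Lemma V.4 gives $\lambda_j(\bar R_\alpha)\le r_\alpha/(4\rho^2)$, and (6) follows.

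In particular, $a_{\alpha+2}\le b_\alpha$. Telescoping over odd and even stages separately, and using $\ln(r_\alpha/\sigma_\alpha)=O(\Lambda)$, we obtain
$$\sum_\alpha(1+a_\alpha-b_\alpha)=O(\ell+p),\qquad\sum_\alpha P_\alpha=O(\ell+\Lambda\log p).\tag{7}$$

By (5), $\omega_\alpha+\delta_\alpha\le2\rho r_\alpha$, so $E_{j,\alpha}\le\ln(1+16p\rho^3)=O(\Lambda)$. If $j>b_\alpha$, then (6) also gives
$$\sum_{\alpha'\ge\alpha+4}E_{j,\alpha'}\le\sum_{\alpha'\ge\alpha+4}\frac{8\rho^3r_{\alpha'}}{r_\alpha}\le\frac{16}\rho.\tag{8}$$
Applying this to the first stage with $j>b_\alpha$, if there is one, yields
$$\sum_\alpha E_{j,\alpha}=O(\Lambda)\qquad\text{for every }j.\tag{9}$$

Let $\alpha_*$ be the first stage with $b_\alpha<4\sqrt p$, or $\infty$ if there is none. We bound the last two terms of (2) or (3) in three groups.

- For $\alpha<\alpha_*$, use (3) with $g=\sqrt p$. By (7) and (9), the total is $O(\ell+\Lambda\log p+p\Lambda/\log p)$.
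- For $\alpha_*\le\alpha\le\alpha_*+3$, use (2) with $g=\sqrt p$. Each $P_\alpha$ is $O(\Lambda\log p)$, so the total is $O(\sqrt p\,\Lambda\log p+p\Lambda/\log p)$.
- For $\alpha\ge\alpha_*+4$, use (2) with $g=2$. Apply (9) to $j\le b_{\alpha_*}$ and (8) to the other indices. The total is $O(\ell+\Lambda\log p+\sqrt p\,\Lambda+p/\rho)$.

Since $\Lambda\ge2\log p$, these totals and the first sum in (7) are all $O(\ell+p\Lambda/\log p)$. ∎

### C. Proof of the Lower Bounds in Theorems IV.3–IV.5

*Theorem IV.3.* Take $q=\lceil h/2\rceil$. Then $h-q+1\ge n/6$, $2\le\nu\le5$, and $q/(h+q)\ge1/3$. Lemma V.6(a) provides a tree of depth $\lfloor\ell/2\rfloor\ge1$, so the cost is $\Omega(mn\ell)$ by Lemma V.5.

For the second term of $F$, use Lemma V.6(b). If $\rho\ge80p^2$, take $d=p$. Otherwise, if $p\ge18$, take $d=\lfloor p/9\rfloor$. Both choices give cost $\Omega(mnp\Lambda/\log y)$. In the remaining case, $p$ and $\rho$ are bounded, so $F=O(\ell)$. ∎

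*Theorem IV.4.* Put $\epsilon'=\sqrt\epsilon\le1/4$ and $\rho=L/(2\sqrt\epsilon)$. Then $\rho^2\ge L/(2\epsilon)\ge p^4$. Consider any normalized input $S'$ that satisfies Assumption IV.1 with this $\rho$. Without communicating, the sensors can simulate the input
$$S=(1-\sqrt\epsilon)I+\sqrt\epsilon\,S'.$$
To do so, they scale their matrices, and sensor 1 adds the constant term at time 1.

The residuals satisfy $R=\sqrt\epsilon R'$. Until $R\preceq0$, we have $\|S\|\le1+\rho\sqrt\epsilon\le L$. A protocol for Assumption IV.2 with tolerance $\epsilon$ therefore gives a protocol for Assumption IV.1 with tolerance $\epsilon'$. The result follows from Theorem IV.3, because
$$\log\rho\ge\tfrac13\log(L/\epsilon),\qquad\frac{\log\rho}{\log(1/\epsilon')}\le1+\frac{2\log L}\ell.\qquad∎$$

*Theorem IV.5.* Take $q=1$, so that $\nu=n$. Lemmas V.5 and V.6(b), with $d=p$, give the first claim. If $\epsilon\le n^{-2}$, Lemma V.6(a) gives depth $\lceil\ell/\log n\rceil-1\ge\ell/(2\log n)$, since $h+1\le n$. The second claim follows from the two bounds and $\log(ny)\le2\log n\log y$. ∎

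## VI. The Planar Sensor Model

In the simulations of [1], $p=2$ and a measurement has information matrix with eigenvalues $\lambda$ and $\rho\lambda$, where the weak axis is the line of sight. For $\rho\ge4$ and fixed $\epsilon$, Theorem IV.3 gives a cost per landmark of
$$\Theta\left(n\,\frac{\log\rho}{\log\log\rho}\right).$$

To see why the cost grows with $\rho$, consider two sensors in the bearing-only limit. Let $R=\operatorname{diag}(1,0)$ and $v_\pm=(1,\pm K)^\top/\sqrt2$, with $K$ large. If both sensors obtain $v_+v_+^\top$, or both obtain $v_-v_-^\top$, the top eigenvalue of the residual stays at least $K^2/(1+K^2)$. If they obtain different matrices, their total is $\operatorname{diag}(1,K^2)$ and the task is finished. The sensors cannot remain silent in both of the first two cases. Appendix B repeats this situation at growing scales.

These are worst-case bounds, in which the strengths and directions of the measurements are private and arbitrary. If the information matrices can be predicted from a commonly known plan, fewer messages may suffice.

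## VII. Conclusion

We determined the order of the number of point-to-point messages needed for error-free detection of a user-specified accuracy, for eccentricities $\rho\ge p^2$ and tolerances $\epsilon\le1/4$. We did not determine the order for all $\rho<p^2$, and a factor of $\log n$ remains for protocols that may err. Bit complexity, wireless broadcast, and sparse communication graphs also require separate treatment.

## Appendix A: Proof of Lemmas V.3 and V.4

*Proof of Lemma V.3.* Let $G_\pm=\Delta^{1/2}W_\pm^\dagger\Delta^{1/2}$. For $\theta\in[0,1]$, we have $W'\preceq W-\theta\Delta\preceq W$. By Weyl's inequality, the $k$ largest eigenvalues of $W-\theta\Delta$ are positive and the others are negative. Hence
$$\frac{\det(W-\theta\Delta)}{\det W}=\det\big(I-\theta(G_+-G_-)\big)\ne0\qquad\text{for }\theta\in[0,1].$$
It follows that $G_+-G_-\prec I$. Put $C=I+G_-$ and $Y=C^{-1/2}G_+C^{-1/2}$, so that $0\preceq Y\prec I$. At $\theta=1$, the determinant identity reads
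$$e^{D_--D_+}=\det C\,\det(I-Y).\tag{10}$$

We next show that
$$\det C\le e^{D_-}.\tag{11}$$
This is trivial if $k=p$. Otherwise, let the columns of $U$ be an orthonormal basis of the negative eigenspace of $W$, and let $M=-U^\top WU\succ0$. Since $W_-^\dagger=UM^{-1}U^\top$,
$$\det M\,\det C=\det(M+U^\top\Delta U)=\det(-U^\top W'U)\le\prod_{j>k}|\lambda_j(W')|.$$
The inequality is Cauchy's, applied to the positive definite compression $-U^\top W'U$ of $-W'$. Dividing by $\det M=\prod_{j>k}|\lambda_j(W)|$ gives (11).

By (10) and (11), $e^{-D_+}\le\det(I-Y)\le e^{-\operatorname{Tr}Y}$. Thus $\operatorname{Tr}Y\le D_+$. Finally, $\langle W_+^\dagger,\Delta\rangle=\operatorname{Tr}G_+=\operatorname{Tr}CY$, and
$$\operatorname{Tr}CY\le\|C\|\operatorname{Tr}Y\le(\det C)\,D_+,$$
$$\operatorname{Tr}CY\le\operatorname{Tr}Y+\operatorname{Tr}G_-\le D_++\det C-1.$$
Together with (11), these prove (1). ∎

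*Proof of Lemma V.4.* The matrix $W$ only decreases, and line 2 preserves the order of its eigenvalues. Once $\lambda_j(W)$ has been replaced by $-\sigma$, it never returns to $(-\sigma,\sigma)$. Line 2 therefore changes $W$ at most $p$ times, each time by a matrix of norm at most $2\sigma$. Hence
$$0\preceq R-W\preceq2p\sigma I\preceq(\delta/2)I.$$
At line 3, $\lambda_1(R)>\delta$. Thus $k\ge1$ and $\langle X,R\rangle\ge\langle X,W\rangle=1$. The assertions about $a$, $b$, $\lambda_a(R^0)$, and $\lambda_j(\bar R)$ follow from the same display and monotonicity.

Let $W_f$ and $k_f$ be the values at line 3 in phase $f$. Call phase $f$ *regular* if $f<N$ and $k_{f+1}=k_f$. At most $1+a-b$ phases are not regular. After a regular phase, line 2 changes nothing: the negative eigenvalues are already at most $-\sigma$, and replacing any other eigenvalue would lower $k$. So Lemma V.3 applies to $W_f$ and $W_{f+1}$. By Lemma V.2, the left side of (1) is at least $k_f/2$.

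An index $j\le a$ contributes to $D_+$ only while $k_f\ge\max\{j,b\}$. During this time, $\lambda_j(W_f)$ decreases within $[\sigma,r]$. Therefore
$$\sum_{f\text{ regular}}\frac{D_{+,f}}{k_f}\le\ln\frac r\sigma\sum_{j\le a}\frac1{\max\{j,b\}}\le P.$$

An index $j$ contributes to $D_-$ only if $j>b$. Let $f$ be the first phase with $\lambda_j(W_f)<0$. Then
$$|\lambda_j(W_f)|\ge\max\{\sigma,-\lambda_j(R^0)\},\qquad 0\preceq W_f-W_N\preceq R^0-\bar R+\delta I.$$
By Weyl's inequality, the total contribution of $j$ is at most $E_j$. Thus $\sum_{f\text{ regular}}D_{-,f}\le E$.

At most $E/\ln g$ regular phases have $D_-\ge\ln g$. In every other regular phase, the first bound in (1) gives $D_+/k_f\ge1/(2g)$. This proves (2). If $b\ge4g$, the second bound gives $D_+\ge k_f/2-g\ge k_f/4$, which proves (3). ∎

## Appendix B: Proof of Lemmas V.5 and V.6

*Proof of Lemma V.5.* We use the cut-and-paste argument of communication complexity [13]. Present a uniformly random path of the tree for each of the $m$ states in turn, with zero matrices for the other states. This input is independent of the protocol's coins.

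Fix a fork, the input that leads to it, and the coins. Let $A^\pm$ be the set of sensors that send or receive a message at this time step under the input $(Q_s^\pm)_s$. Suppose that some $T\subseteq H$ with $|T|=q$ is disjoint from $A^+\cup A^-$.

We claim that the hybrid input defined by $T$ produces the same messages as the input $(Q_s^+)_s$. We use induction over the communication steps. A sensor in $T$ has received nothing during this time step. It has the same view as under $(Q_s^-)_s$, so it remains silent. Every other node has the same view as under $(Q_s^+)_s$. It therefore sends the same messages, none of them to $T$. This proves the claim.

The monitor thus acts identically on two inputs, one of which forbids an announcement while the other requires it. Extend both inputs by zeros. With these coins, the protocol is incorrect on at least one of them.

For an error-free protocol, we conclude that $|A^+|+|A^-|\ge h-q+1$ almost surely. For a bounded-error protocol and $q=1$, every $s\in H$ lies in $A^+\cup A^-$ with probability at least $1/3$. Hence $\mathsf E[|A^+|+|A^-|]\ge h/3$.

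Each sign has probability $1/2$, and each message involves at most two sensors. Summing over the $mN$ forks along the path completes the proof. ∎

*Proof of Lemma V.6(a).* Suppose that $R=rI$. The input $(Q_s^-)_s$ gives $rI/(h+q)$ to each sensor in $H$. The input $(Q_s^+)_s$ gives this matrix to sensors $h+1,\dots,2h$. All other matrices are zero. Every hybrid has total $rI$, while either input alone multiplies the residual by $q/(h+q)$. Repeat this $N$ times. ∎

*Proof of Lemma V.6(b).* **Parameters.** Note that $\nu,y,\ell\ge2$. Set
$$J=\max\left\{1,\left\lfloor\frac\Lambda{4\log(\nu y)}\right\rfloor\right\},\qquad c=\min\{J,\ell/2\},\qquad g=\frac{2dJ}c\ge4.$$
We first verify that
$$4d(2\nu g)^J\le\rho.\tag{12}$$
If $J=1$, then $g=2d$ and (12) is the hypothesis. Otherwise, $2J\le\Lambda$, so $g=2d\max\{1,2J/\ell\}\le2y^2$. Then
$$4d(2\nu g)^J\le(16\nu y^3)^J\le(\nu y)^{4J}\le\rho.$$

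**Construction.** For $A\succeq0$, the matrix
$$[A]=A+\frac{\|A\|}{\rho-1}I$$
lies in $\mathcal K_\rho$. All inputs will have this form. We write $R=B-\iota I$, where $\iota$ is the sum of the added multiples of the identity. The preliminary input gives $[I-e_1e_1^\top]$ to one sensor, after which $B=e_1e_1^\top$ and $\iota=1/(\rho-1)$.

The tree consists of blocks $j=2,\dots,d$, each with $J$ forks. At the start of block $j$, the matrix $B$ vanishes on $e_j,\dots,e_p$ and has exactly one positive eigenvalue, which is at most 1. Let $V$ be the plane spanned by its eigenvector and $e_j$. All updates of $B$ in this block are supported on $V$. So $V$ remains invariant and $B$ remains negative semidefinite on $V^\perp$.

At a fork, let $r>0\ge-\xi$ be the eigenvalues of $B$ on $V$, with unit eigenvectors $u$ and $w$. Put $\beta=r+\xi$ and
$$v_\pm=\sqrt{r/2}\;u\pm\sqrt{(g\beta-r)/2}\;w,\qquad Q_s^\pm=\frac1q[v_\pm v_\pm^\top]\quad\text{for all }s.$$
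Since $n-q\ge q$, the total of every hybrid dominates
$$v_+v_+^\top+v_-v_-^\top\succeq ruu^\top\succeq B\succeq R.$$
This is the second property of a fork.

**Effect of one fork.** Under either sign, $B$ becomes $B-\nu v_\pm v_\pm^\top$, where $\|v_\pm\|^2=g\beta/2$. Use primes for the new values. By Weyl's inequality, $r'\le r$ and $-\xi'\le0$. Evaluating the quadratic form at a unit vector of $V$ orthogonal to $v_\pm$ gives
$$r'\ge r\Big(1-\frac r{g\beta}\Big)-\xi\frac r{g\beta}=r\Big(1-\frac1g\Big).\tag{13}$$
Taking traces gives $r'-\xi'=r-\xi-\nu g\beta/2$. Therefore
$$\beta'=2r'-(r'-\xi')\le\beta+\nu g\beta/2\le\nu g\beta.\tag{14}$$
Also, $\iota$ increases by $\nu g\beta/(2(\rho-1))$.

**The residual stays above the tolerance.** Every block starts with $\beta\le1$. By (14), it increases $\iota$ by at most
$$\sum_{f=1}^J\frac{(\nu g)^f}{2(\rho-1)}\le\frac{(\nu g)^J}{\rho-1}.$$
Using (12), we obtain throughout the tree
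$$\iota<2d(\nu g)^J/\rho\le2^{-J-1}\le2^{-c-1}.$$
By (13) and $(1-1/g)^g\ge1/4$, we always have $r\ge4^{-dJ/g}=2^{-c}$. Hence
$$\lambda_1(R)=r-\iota>2^{-c-1}\ge2^{-\ell}=\epsilon.$$
This is the first property of a fork. The depth of the tree is $(d-1)J\ge d\Lambda/(16\log(\nu y))$. ∎

## Appendix C: Proof of Proposition IV.6

We use matrix exponential weights, as in [14]. It suffices to show that $O(\sqrt\rho\log p)$ phases halve the top eigenvalue of the residual. Let $r$ be its initial value, and put $\eta=4\ln(2p)/r$ and $Z=\operatorname{Tr}e^{\eta R}$.

While $\lambda_1(R)>r/2$, run phases with $X=4e^{\eta R}/(rZ)$. The probabilities $e^{\eta\lambda_j(R)}/Z$ have entropy at most $\ln p$, so
$$\langle e^{\eta R}/Z,R\rangle\ge\frac{\ln Z-\ln p}\eta\ge\frac r4.$$
Thus $X$ is a witness, and a completed phase has $\langle e^{\eta R},\Delta\rangle\ge rZ/8$.

If $\|\Delta\|>r\sqrt\rho$, then $\Delta\succeq(r/\sqrt\rho)I$. There are $O(\sqrt\rho)$ such phases.

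Otherwise, convexity of the exponential gives $e^{-\eta\Delta}\preceq I-\Delta/(2r\sqrt\rho)$. By the Golden–Thompson inequality, the phase multiplies $Z$ by at most $1-1/(16\sqrt\rho)$. The quantity $\ln Z$ never increases. While $\lambda_1(R)>r/2$, it lies in $(\eta r/2,\ \eta r+\ln p]$, an interval of length at most $3\ln(2p)$. So there are $O(\sqrt\rho\log p)$ phases of this kind.

After at most $\lceil\ell\rceil$ halvings, $\lambda_1(R)\le\epsilon$ and the monitor announces the state. Lemma V.2 gives correctness and the stated cost. ∎
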